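# Injection Statistics at Missing Nodes of Distribution Grids: Exact Identifiability and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deka, Chertkov and Backhaus showed that injection covariances at the unmetered nodes of a radial grid can be recovered from voltage measurements if these nodes are non-adjacent and have degree at least three. We ask which placements of missing nodes allow such recovery on a known grid, and how many samples each placement costs. For cumulants of every order we give a counting condition, testable in linear time, that is always necessary and is sufficient for uniform $x/r$ ratio and for almost all impedances. Covariances can remain identifiable with three quarters of the nodes missing, and this fraction is asymptotically sharp. When missing nodes have degree at least three, we determine the minimax sample complexity of every grid with bounded degrees and comparable impedances, up to constants. It is $\nu^2\varepsilon^{-2}\log(1/\eta)$ for accuracy $\varepsilon$ and failure probability $\eta$, where $\nu$ is the largest effective number of meters that share the current of a missing node. With missing nodes of degree two, identifiable covariances can require exponentially many samples.

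## I. Introduction

Many loads in a distribution grid have no real-time meter. Their fluctuations still move the voltages at metered buses, so their statistics may be recoverable even when their samples are not. This paper studies when that is possible and at what cost in data. We take the topology and line impedances as known, whether from utility records or from a learning algorithm.

### A. Prior Work

Load statistics are estimated from voltage moments in [2]. The closest work is [1], which recovers both the topology and the covariances at missing nodes. It requires missing nodes to be non-adjacent and of degree at least three, so at most a third of the nodes can be missing. It also requires the injection covariances at observed nodes. Its only sample bound concerns topology recovery with no missing nodes.

Topology learning with adjacent missing nodes is treated in [3], [4] and surveyed in [5]. It is noted in [3] that, with injection samples at the leaves and missing nodes of degree at least three, one can also solve for the missing injections and their variances. We use no injection samples. Graph criteria for recovering unmetered loads that stay constant while other injections vary are given in [6], [7].

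Recovering more sources than sensors from second moments is an idea familiar from network tomography [8]. The linear map that arises here is also the linearization of the discrete inverse Schrödinger problem. Boyer, Garzella and Guevara Vasquez [9] relate that problem to products of harmonic functions and test its solvability through the rank of a Jacobian. We know of no earlier combinatorial criterion for our problem, and of no matching sample bounds.

### B. Technical Contribution

We first prove an analogue on trees of the Schoenberg–Whitney theorem for spline interpolation [10], valid for complex line impedances. It yields the identifiability criterion. We then prove a sharp stability bound, using Kron reduction [11] and a Haar basis on the tree (compare [12]). It shows that least squares is optimal on each individual grid whose missing nodes have degree at least three.

These results show what each assumption of [1] buys for the estimation of statistics. For a grid with $N$ nodes, the worst-case sample size for estimating any given covariance to fixed accuracy and confidence is as follows.

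| Missing nodes | Samples |
|---|---|
| degree $\ge3$, non-adjacent | $\Theta(1)$ |
| degree $\ge3$ | $\Theta(N^2)$ |
| any identifiable placement | at least $e^{\Omega(N)}$ |

Section II sets up the model. Section III treats identifiability and Section IV sample complexity. Section V gives examples and Section VI concludes. The two longer proofs are in the Appendix.

## II. Grid Model and Reduced Injections

**Structure:** The grid is a tree rooted at a substation of degree one, whose child we call the *head*. The $N$ non-substation nodes form the set $\mathcal V$, split into observed nodes $\mathcal O$ and missing nodes $\mathcal M$. Node $c$ has parent $c^-$ and descendant set $\mathcal D^c\ni c$. The line $(c^-c)$ has impedance $z_c=r_c+ix_c$ with $r_c,x_c>0$.

**Power Flow Model:** Let $u=v+i\theta$ collect the deviations of voltage magnitudes and phases, and let $s=p-iq$ collect the injections. The linear coupled power flow model of [1] is
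$$Yu=s,\tag{1}$$
where $Y$ is the Laplacian with weights $1/z_c$, grounded at the substation. Its real part is positive definite, so all its principal submatrices are invertible.

**Assumption 1:** Injections at different nodes are independent and have finite moments.

**Reduced Injections:** Put $K=Y_{\mathcal{OO}}-Y_{\mathcal{OM}}Y_{\mathcal{MM}}^{-1}Y_{\mathcal{MO}}$. Observing $u_{\mathcal O}$ is equivalent to observing
$$\xi=Ku_{\mathcal O}=As,\qquad A=[\,I\;\;-Y_{\mathcal{OM}}Y_{\mathcal{MM}}^{-1}\,].\tag{2}$$
For $F\in\mathbb C^{\mathcal V}$, extended by zero at the substation, define the *current* $\partial_cF=(F_c-F_{c^-})/z_c$. Call $F$ *harmonic* if $(YF)_g=0$ at every missing node $g$, that is, if $\partial_gF=\sum_{c^-=g}\partial_cF$. Harmonic functions are exactly those with $F=A^TF_{\mathcal O}$, and for them
$$F_{\mathcal O}^T\,\xi=\sum_bF_bs_b.\tag{3}$$

Let $\Sigma_c$ be the $2\times2$ covariance of $(p_c,q_c)$. For centered injections it is linearly equivalent to the pair $\sigma_c=\mathbb E|s_c|^2$, $\pi_c=\mathbb E s_c^2$, and
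$$\mathbb E\,\xi\bar\xi^T=A\operatorname{diag}(\sigma)\bar A^T,\qquad \mathbb E\,\xi\xi^T=A\operatorname{diag}(\pi)A^T.\tag{4}$$

## III. Identifiability of Injection Statistics

Fix an order $k\ge1$ and a set $U\subseteq\mathcal V$ of nodes with unknown statistics. We call $U$ *$k$-identifiable* if the $k$-th cumulants of the observed voltages and of the injections outside $U$ always determine those of the injections in $U$. The setting of [1] is $k=2$, $U=\mathcal M$. In this section we assume the following.

**Assumption 2:** The head and all leaves are observed.

Observing the head is equivalent to measuring the flow out of the substation. The condition on leaves loses nothing. On a subtree without meters, a harmonic function equals its value at the attachment node. Hence such subtrees can be merged into their attachment nodes, and $U$ is not identifiable if two of its nodes get merged.

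A *junction* is a missing node of degree at least three. A *key node* is a junction or an observed node. The key nodes cut the tree below the head into paths, called *segments*. A *block* $B$ is a nonempty connected union of segments. We write $|B|$ for its number of segments, and $\iota(B)$ for the number of junctions all of whose segments lie in $B$.

Call $\delta\in\mathbb C^{\mathcal V}$ *null* if
$$\sum_b\delta_bF_b^k=0\quad\text{for all harmonic }F.\tag{5}$$
Put $S_c=\sum_{b\in\mathcal D^c}\delta_b$. For a segment $L$, put $S_L=S_c$, where $c$ is the node of $L$ just below its top. Null vectors obey a local identity on each segment.

**Lemma 1.** *Let $\delta$ be null. There are numbers $\mu_g$ at the key nodes, zero at observed nodes, with the following property. Let $L$ be a segment with top $g$, bottom $c$ and total impedance $z$, and let $w_b$ be the impedance from $g$ to $b\in L$. Then every polynomial $P$ of degree at most $k$ satisfies*
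$$S_LP(0)+\mu_gP'(0)=\sum_{b\in L\setminus\{g,c\}}\delta_bP(w_b)+S_cP(z)+\mu_cP'(z).\tag{6}$$

*Proof.* Any values at the two ends of a line below the head extend linearly to a harmonic function. Indeed, take a path from the head to a leaf through the line, make $F$ affine in impedance along it, and make $F$ constant on the side branches.

Two harmonic functions that agree at $c^-$ and $c$ can be glued along that line. By (5), the sum $\sum_{b\in\mathcal D^c}\delta_bF_b^k$ therefore depends only on $(F_{c^-},\partial_cF)$. It is a homogeneous polynomial $\psi_c$ of degree $k$ in these variables, with $\psi_c(1,0)=S_c$. We claim that for every child $c$ of a key node $g$,
$$\psi_c(t,f)=S_ct^k+k\mu_gt^{k-1}f.$$

If $g$ is observed, we may replace $F$ by the constant $F_g$ outside $\mathcal D^c$. Then (5) shows that $\psi_c$ does not depend on $f$.

If $g$ is a junction, the value $t=F_g$ and the currents $f_c$ to its children can be chosen freely, and
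$$\delta_gt^k+\sum_c\psi_c(t,f_c)=\psi_g\Big(t-z_g\sum_cf_c,\ \sum_cf_c\Big).$$
So the derivatives $\partial\psi_c/\partial f_c$ coincide for all children. There are at least two children, so these derivatives depend on $t$ alone. This proves the claim.

On $L$ we have $F_b=t+w_bf$. The claim at both ends of $L$ gives (6) for $P(w)=(t+wf)^k$, and these polynomials span all those of degree at most $k$. ∎

---

**Algorithm 1: Identifiability test**

**Input:** the tree, $\mathcal O$, $U$, $k$. **Output:** accept or reject.

Visit the key nodes $c$ from the leaves upward. Below, $L'$ ranges over the segments with top $c$.

1. Set $\tau_c=\mathbf 1_{c\in U}+\#\{L':e_{L'}=1\}$. Reject if $\tau_c>1$.
2. If $c$ is missing and all $e_{L'}\ge0$, set $d_c=\tau_c+1$. Otherwise set $d_c=\tau_c$.
3. If $c$ is the head, accept. Otherwise let $L$ be the segment above $c$, with $n_L$ interior nodes in $U$. Set $e_L=d_c+n_L-k$, and reject if $e_L>1$.

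---

**Theorem 1.** *For any line impedances, the following are equivalent.*

1. *No nonzero null vector is supported on $U$.*
2. *Every block $B$ satisfies*
$$|U\cap B|+\iota(B)\le k|B|+1.\tag{7}$$
3. *Algorithm 1 accepts.*

The proof is in Appendix A.

**Computational Complexity:** Algorithm 1 visits each line once and takes $O(N)$ operations.

**Theorem 2.** *If (7) fails for some block, then $U$ is not $k$-identifiable for any impedances. If (7) holds for all blocks, then $U$ is $k$-identifiable whenever all lines have the same $x/r$ ratio, and for all impedances outside a proper real algebraic set.*

*Proof.* Let $\kappa_b^j$ be the joint cumulant of $k-j$ copies of $s_b$ and $j$ copies of $\bar s_b$. By (3) and polarization, the $k$-th cumulants of $\xi$ are equivalent to the sums
$$\sum_b\kappa_b^jF_b^{k-j}\bar F_b^{\,j},\qquad 0\le j\le k,\quad F\text{ harmonic}.$$

The attainable cumulant tensors at a node contain an open set, as sums of independent Poisson variables along fixed directions show. If (7) fails, we can thus add a small null vector supported on $U$ to $\kappa^0$, and its conjugate to $\kappa^k$, without changing the data.

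Suppose (7) holds and $x/r$ is uniform. Then the harmonic functions have a real basis. A kernel vector of any of the $k+1$ maps above satisfies (5) for real harmonic $F$, and hence for all harmonic $F$. So every map is injective on $\mathbb C^U$ by Theorem 1.

For general impedances, the observed columns of $Y^{-1}$ form a basis of the harmonic functions, and their entries are sums of impedances. The maximal minors of each map are therefore polynomials in $(r,x)$. By the uniform case, they do not all vanish identically. ∎

Exceptional impedances do exist (Section V-C). For $k=2$ there are none if all missing nodes have degree at least three, by Theorem 4 below.

**Corollary 1.** *If $|\mathcal O|\ge3$ and $\mathcal M$ is $2$-identifiable, then $|\mathcal M|\le3|\mathcal O|-3$. Equality is attained for every such value of $|\mathcal O|$.*

*Proof.* With $J$ junctions there are $|\mathcal O|+J-1$ segments, and $J\le|\mathcal O|-2$. Apply (7) to the whole tree.

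For equality, take a trunk with meters at both ends and $J\ge1$ junctions, each carrying a spur that ends in a meter. Put one missing node inside every segment, and a second one in each of the two end segments of the trunk. Then $|\mathcal M|=3J+3=3|\mathcal O|-3$. A block with $j$ junctions and $e$ end segments has $|B|+j+e$ missing nodes. Counting its key nodes gives $j+\iota(B)+e\le|B|+1$, which is (7). ∎

## IV. Sample Complexity with Missing Nodes

We now take $k=2$ and $\mathcal M\neq\emptyset$, and replace Assumption 2 by the following.

**Assumption 3:** Every missing node has degree at least three. All degrees are at most $\Delta$, and $1\le|z_c|\le\Lambda$ in suitable units.

Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\Delta$ and $\Lambda$.

The data are $n$ independent samples of $u_{\mathcal O}$, generated by centered Gaussian injections with $\frac12I\preceq\Sigma_c\preceq2I$. Let $n^*(\varepsilon,\eta)$ be the least $n$ for which some estimator satisfies $\mathbb P(\|\hat\Sigma_c-\Sigma_c\|>\varepsilon)\le\eta$ for each $c\in\mathcal M$ and all such covariances. Throughout, $\varepsilon\le1/20$ and $\eta\le1/8$.

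### A. The effective number of meters

Set $\zeta_a=0$ and $\nu_a=1$ at observed nodes. At a missing node $g$ with children $c$, set
$$\frac1{\zeta_g}=\sum_c\frac1{z_c+\zeta_c},\qquad\gamma_c=\frac{\zeta_g}{z_c+\zeta_c},\qquad\frac1{\nu_g}=\sum_c\frac{|\gamma_c|^2}{\nu_c}.\tag{8}$$
Let $\nu=\max_g\nu_g$.

Let $\mathcal O_g$ be the set of observed nodes first met on the way down from $g$, with $\mathcal O_a=\{a\}$ for observed $a$. For $a\in\mathcal O_g$, let $h_g(a)$ be the product of the $\gamma_c$ over the lines from $g$ to $a$. This is the share that $a$ receives of a current sent down from $g$ when all meters are grounded. We have $\sum_ah_g(a)=1$ and $\|h_g\|^2=1/\nu_g$. If the current divides equally, then $\nu_g=|\mathcal O_g|$.

Complex numbers in a common quadrant satisfy $|\sum w_j|^2\ge\sum|w_j|^2$. By induction, at missing nodes $\zeta_g$ lies in the first quadrant, $1/\Delta\le|\zeta_g|\le3\Lambda$, and $\sum_c|\gamma_c|^2\le1$. With $\gamma_0=1/(4\Lambda\Delta)$, it follows that for each child $c$ of $g$,
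$$|\gamma_c|\ge\gamma_0,\qquad1\le\nu_g\le|\mathcal O_g|,\qquad\nu_g\le\gamma_0^{-2}\nu_c.\tag{9}$$

For harmonic $F$ put $t_c=F_c+\zeta_c\partial_cF$. Harmonicity at $g$ reads $t_g=\sum_c\gamma_ct_c$. Hence we have Thévenin's formula
$$t_c=F_{c^-}+(z_c+\zeta_c)\partial_cF=\sum_{a\in\mathcal O_c}h_c(a)F_a.\tag{10}$$

### B. An optimal estimator

---

**Algorithm 2: Least squares after Kron reduction**

**Input:** $Y$ and $n$ samples of $u_{\mathcal O}$. **Output:** $\hat\Sigma_c$ for all $c\in\mathcal V$.

1. Compute $\xi=Ku_{\mathcal O}$ for each sample.
2. Replace the expectations in (4) by sample averages. Solve for $\hat\sigma\in\mathbb R^{\mathcal V}$ and $\hat\pi\in\mathbb C^{\mathcal V}$ by least squares in the Frobenius norm.
3. Convert $(\hat\sigma_c,\hat\pi_c)$ to $\hat\Sigma_c$.

---

**Computational Complexity:** The matrices of the normal equations are obtained entrywise from $\bar A^TA$, so the cost is $O(N^3+nN^2)$.

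**Theorem 3.** *For every grid satisfying Assumption 3,*
$$n^*(\varepsilon,\eta)\asymp\nu^2\varepsilon^{-2}\log(1/\eta).$$
*Algorithm 2 attains the upper bound at every node, without knowing any injection statistics. The lower bound holds even if the covariances at all observed nodes are known.*

The upper bound rests on the following stability estimate, proved in Appendix B. Let $\star$ denote either the identity or entrywise complex conjugation.

**Theorem 4.** *Under Assumption 3, $\|A\|\lesssim1$, and every $\delta\in\mathbb C^{\mathcal V}$ with $\delta^\star=\delta$ satisfies*
$$\|\delta\|_2\lesssim\nu\,\|A\operatorname{diag}(\delta)(A^\star)^T\|_F.$$

The lower bound uses the next lemma, which holds for any grid.

**Lemma 2.** *Suppose $\delta\ne0$ is supported on $\mathcal M$ and $\|A\operatorname{diag}(\delta)A^T\|_F\le\|\delta\|_\infty/\rho$. Then $n^*\ge\rho^2\log(1/\eta)/(75\varepsilon^2)$, even with known covariances at the observed nodes.*

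*Proof.* Scale $\delta$ so that $\|\delta\|_\infty=5\varepsilon$. In the first model, every $\Sigma_c$ has diagonal entries $1$ and off-diagonal entry $1/4$. The second has the same $\sigma$, with $\pi$ replaced by $\pi+\delta$. This moves $\Sigma_c$ by $|\delta_c|/2$ in norm. So both models are admissible, and they differ by more than $2\varepsilon$ at some missing node.

The covariances $\Gamma_0,\Gamma_1$ of $(\operatorname{Re}\xi,\operatorname{Im}\xi)$ both dominate $\frac34I$, by (2). Their difference $D$ has $\|D\|_F^2=\frac12\|A\operatorname{diag}(\delta)A^T\|_F^2$. The Kullback–Leibler divergence per sample is at most its symmetrized version, so
$$\mathrm{KL}\le\tfrac12\operatorname{tr}(\Gamma_0^{-1}D\Gamma_1^{-1}D)\le25\varepsilon^2/\rho^2.$$
By the Bretagnolle–Huber inequality [13], the two error probabilities of any test sum to at least $\frac12e^{-n\mathrm{KL}}$. Hence $n\,\mathrm{KL}\ge\log\frac1{4\eta}\ge\frac13\log\frac1\eta$. ∎

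*Proof of Theorem 3.* **Upper bound.** By Theorem 4, each entry of $\hat\Sigma_c$ is unbiased and is a linear functional, of norm $\lesssim\nu$, of the sample second-moment matrix of $(\operatorname{Re}\xi,\operatorname{Im}\xi)$. The covariance of this vector has norm $\lesssim1$. The error therefore equals $\frac1n\sum_{j}(y_j^THy_j-\operatorname{tr}H)$, with independent standard Gaussian vectors $y_j$ and $\|H\|_F\lesssim\nu$. By the Hanson–Wright inequality [14], its modulus exceeds $t$ with probability at most
$$2\exp\big(-c_0n\min\{t^2/\|H\|_F^2,\ t/\|H\|\}\big),$$
where $c_0>0$ is absolute. Take $t=\varepsilon/2$ for each of the three distinct entries.

**Lower bound.** If $\nu\le\gamma_0^{-4}$, apply Lemma 2 to the indicator of a missing node, with $\rho=\|A\|^{-2}$.

Otherwise choose $c$ with $\nu_c=\nu$. By (9), its children and grandchildren $b$ have $\nu_b\ge\gamma_0^4\nu>1$, so they are missing. Fix a child $m$ of $c$, and let $\mathcal N$ consist of $m$ and its neighbors.

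For $b\in\mathcal N\setminus\{c\}$ put $\beta_b=\zeta_b/(z_b+\zeta_b)$, so that $\gamma_0\le|\beta_b|\le1$. Define $\varphi_c=1$ and $\varphi_b=\beta_b\varphi_{b^-}$. Then $(Y\varphi)_m=0$ by (8). For harmonic $F$, (10) gives $F_b=\beta_bF_{b^-}+(1-\beta_b)t_b$ and $|t_b|\le\|F_{\mathcal O}\|/\sqrt{\nu_b}$. Hence
$$|F_b-F_c\varphi_b|\lesssim\|F_{\mathcal O}\|/\sqrt\nu\qquad(b\in\mathcal N).$$

Set $\delta_b=Y_{mb}/\varphi_b$ on $\mathcal N$ and $\delta_b=0$ elsewhere. For harmonic $F$ and $G$,
$$\sum_b\delta_bF_bG_b=\sum_b\delta_b(F_b-F_c\varphi_b)(G_b-G_c\varphi_b),$$
because the three extra terms on the right are multiples of $(YF)_m$, $(YG)_m$ and $(Y\varphi)_m$. Thus $A\operatorname{diag}(\delta)A^T$ has operator norm $\lesssim1/\nu$. Its rank is at most $\Delta+1$, and $\|\delta\|_\infty\ge1/\Lambda$. Lemma 2 applies with $\rho\gtrsim\nu$. ∎

**Corollary 2.** *Let Assumption 3 hold.*

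1. *If every missing node has an observed child, then $O(\varepsilon^{-2}\log(N/\eta))$ samples recover all $N$ covariances simultaneously, to accuracy $\varepsilon$ with probability $1-\eta$.*
2. *Always $n^*\lesssim|\mathcal O|^2\varepsilon^{-2}\log(1/\eta)$. This order is attained by a complete binary tree below the head, with equal lines and only the leaves observed.*

*Proof.* In the first case $\nu\le\gamma_0^{-2}$ by (9), and a union bound applies. In general $\nu\le|\mathcal O|$, with equality for the binary tree. ∎

The first case includes every placement allowed in [1]. It also includes an entirely unmetered trunk of any length with a metered customer attached to each of its nodes.

## V. Examples

### A. A single missing node

The order of operations in Algorithm 2 matters. Suppose only $b$ is missing, with parent $g$ and a child $a$, and all other covariances are known. The procedure of [1] solves three moment equations for $u_a-u_g$, given in its Theorem 6. Two of them add up to
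$$\mathbb E|u_a-u_g|^2=|z_a+z_b|^2\sum_{c\in\mathcal D^a}\sigma_c+|z_b|^2\sum_{c\in\mathcal D^b\setminus\mathcal D^a}\sigma_c.$$
A centered complex Gaussian variable $X$ has $\operatorname{Var}|X|^2\ge(\mathbb E|X|^2)^2$, and here all $\sigma_c\ge1$. The resulting estimate of $\sigma_b$ thus has variance at least $|\mathcal D^b|^2/n$, which can be of order $N^2/n$. The estimate of Algorithm 2 has variance $O(1/n)$.

### B. Missing nodes of degree two

**Theorem 5.** *For each $\ell\ge1$ there is a path with $N=6\ell+1$ nodes, impedances in $\{z,2z\}$ and every third node observed, such that $\mathcal M$ is $2$-identifiable but*
$$n^*\ge9^\ell\log(1/\eta)/(75\varepsilon^2).$$

*Proof.* Below the observed head, place $\ell$ segments with lines $(2z,z,z)$, followed by their mirror image. Each segment has two missing nodes, so Theorem 2 gives identifiability.

Every quadratic polynomial satisfies
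$$6P(2z)-8P(3z)=P(0)-3P(4z).$$
Put $\delta=3^j(6,-8)$ on the missing nodes of segment $j$, for $0\le j<\ell$. On the second half, put the negative of the mirror image. For harmonic $F,G$, the sum $\sum_b\delta_bF_bG_b$ telescopes to the value of $FG$ at the head minus its value at the leaf. So $\|A\operatorname{diag}(\delta)A^T\|_F=\sqrt2$, while $\|\delta\|_\infty=8\cdot3^{\ell-1}$. Apply Lemma 2 with $\rho=3^\ell$. ∎

### C. Exceptional impedances

Take a junction with known injection covariance and three segments ending in meters. Let $U$ consist of two interior nodes on each segment, so that (7) holds for $k=2$. Measure impedance $w$ outward from the junction. On two segments, place the nodes at $2+14i$ and $5+15i$, with weights $\delta=(5,-4)$. On the third, place them at $7+i$ and $7.5+2.5i$, with weights $(-10,8)$.

The weights total zero. On each segment, $\sum\delta_b|w_b|^2=0$ and $\sum\delta_bw_b=-10+10i$. The outward currents of a harmonic $F$ sum to zero, so $\sum_b\delta_b|F_b|^2=0$. Hence a small change of $\sigma$ along $\delta$ is invisible, and the exceptional set in Theorem 2 cannot be omitted.

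## VI. Conclusions

On a known radial grid, a count of nodes, segments and junctions decides which injection statistics can be recovered, apart from exceptional impedances. When missing nodes have degree at least three, the sample complexity is set by the single number $\nu$. Both the count and $\nu$ are computed in one pass over the tree.

The analysis uses the linearized model, exact phasor measurements and independent injections, and we have not optimized the constants. It does not cover the samples needed to learn the topology. Whether $\nu$ also governs that cost remains open.

## References

[1] D. Deka, M. Chertkov and S. Backhaus, "Joint estimation of topology and injection statistics in distribution grids with missing nodes," arXiv:1804.04742.

[2] D. Deka, S. Backhaus and M. Chertkov, "Structure learning and statistical estimation in distribution networks, Part II," arXiv:1502.07820.

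[3] S. Park, D. Deka, S. Backhaus and M. Chertkov, "Learning with end-users in distribution grids: Topology and parameter estimation," arXiv:1803.04812.

[4] G. Cavraro and V. Kekatos, "Graph algorithms for topology identification using power grid probing," arXiv:1803.04506.

[5] D. Deka, V. Kekatos and G. Cavraro, "Learning distribution grid topologies: A tutorial," arXiv:2206.10837.

[6] S. Bhela, V. Kekatos and S. Veeramachaneni, "Enhancing observability in distribution grids using smart meter data," arXiv:1612.06669.

[7] S. Bhela, V. Kekatos and S. Veeramachaneni, "Smart inverter grid probing for learning loads: Part I, Identifiability analysis," arXiv:1806.08834.

[8] Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, vol. 91, 1996.

[9] J. Boyer, J. J. Garzella and F. Guevara Vasquez, "On the solvability of the discrete conductivity and Schrödinger inverse problems," arXiv:1510.02848.

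[10] I. J. Schoenberg and A. Whitney, "On Pólya frequency functions III," *Trans. Amer. Math. Soc.*, vol. 74, 1953.

[11] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[12] M. Gavish, B. Nadler and R. R. Coifman, "Multiscale wavelets on trees, graphs and high dimensional data," *Proc. ICML*, 2010.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009, ch. 2.

[14] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

## Appendix

### A. Proof of Theorem 1

**1 implies 2.** Consider families of polynomials of degree at most $k$ in the impedance coordinate, one for each segment of $B$, that agree at shared key nodes. They form a space of dimension $k|B|+1$. At each of the $\iota(B)$ enclosed junctions, require the derivative on the upper segment to equal the sum of the derivatives on the lower ones.

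These conditions are independent. Indeed, on piecewise affine families that vanish at the other key nodes, they are given by a grounded Laplacian whose weights have positive real part. The resulting space has dimension $k|B|+1-\iota(B)$ and contains $F^k$ for every harmonic $F$. If (7) fails, the evaluations at $U\cap B$ are linearly dependent on it, which gives a nonzero null vector.

**2 implies 3.** Put $E(B)=|U\cap B|+\iota(B)-k|B|$. For each processed segment $L$ with top $g$ and bottom $c$, we build a block $B_L$ inductively. If $d_c=\tau_c+1$, join $L$ to the blocks $B_{L'}$ of all segments with top $c$. Otherwise join it to those with $e_{L'}=1$. In both cases $E(B_L)=e_L+\mathbf 1_{g\in U}$.

If the algorithm rejects because $e_L\ge2$, then $B_L$ violates (7). If it rejects because $\tau_c\ge2$, then the union of the $B_{L'}$ with $e_{L'}=1$ has $E=\tau_c$ and violates (7).

**3 implies 1.** Let $\delta$ be null and supported on $U$. We prove the following statements by induction from the leaves. For a key node $c$:

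- (N1) If $S_c=\mu_c=0$, then $\delta=0$ on $\mathcal D^c$.
- (N2) If $d_c=0$, then $S_c=\mu_c=0$.
- (N3) If $d_c=1$, then $\mu_c=\lambda S_c$ with $\lambda=0$ or $\operatorname{Re}\lambda>0$.

For a segment $L$ with top $g$ and bottom $c$:

- (S1) If $S_L=\mu_g=0$, then $\delta=0$ on $(L\setminus\{g\})\cup\mathcal D^c$.
- (S2) If $e_L<0$, then $S_L=\mu_g=0$.
- (S3) If $e_L=0$, then $S_L=\alpha_L\mu_g$ with $\operatorname{Re}\alpha_L>0$.

*Node step.* We have $S_c=\delta_c+\sum_{L'}S_{L'}$. By (S2) and (S3), this equals $\alpha\mu_c$ plus $\tau_c\le1$ further terms, where $\alpha=\sum_{e_{L'}=0}\alpha_{L'}$. If $S_c=\mu_c=0$, then $\delta_c$ and every $S_{L'}$ vanish, and (S1) gives (N1).

If $c$ is observed or some $e_{L'}<0$, then $\mu_c=0$ and $d_c=\tau_c$. This gives (N2), and (N3) with $\lambda=0$. Otherwise $d_c=\tau_c+1$. In that case $d_c=1$ forces $S_c=\alpha\mu_c$ with $\operatorname{Re}\alpha>0$, which gives (N3).

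*Segment step.* By (N2) and (N3), the right side of (6) is a combination of $j=n_L+d_c=k+e_L$ functionals of $P$. These are the evaluations at the $n_L$ interior points $w_b$ with $b\in U$, together with $P(z)+\lambda P'(z)$ if $d_c=1$, or with $P(z)$ and $P'(z)$ if $d_c=2$.

Let $P_1(w)=\prod_b(w-w_b)$ and $\beta=\sum_b1/(z-w_b)$, both over those interior points. Since resistances are positive, the $w_b$ are distinct and $\operatorname{Re}\beta\ge0$. Hence $1+\lambda\beta\ne0$. According as $d_c=0,1,2$, define
$$P_0=P_1,\qquad P_0=P_1\cdot\Big(w-z-\frac\lambda{1+\lambda\beta}\Big),\qquad P_0=P_1\cdot(w-z)^2.$$
This polynomial has degree $j$ and is annihilated by all $j$ functionals. All its roots have positive real part, since $\lambda/(1+\lambda\beta)=(1/\lambda+\beta)^{-1}$ when $\lambda\neq0$.

If $j<k$, substituting $wP_0$ and then $P_0$ in (6) gives (S2). If $j=k$, substituting $P_0$ gives (S3), with $\alpha_L$ the sum of the reciprocals of the roots.

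Finally, no nonzero polynomial of degree below $j$ is annihilated by all the functionals. For $d_c=0,2$ this follows by counting roots. For $d_c=1$, such a polynomial would be a constant multiple of $P_1$, but $P_1(z)+\lambda P_1'(z)=P_1(z)(1+\lambda\beta)\ne0$. As $j\le k+1$, the functionals are independent on polynomials of degree at most $k$. So $S_L=\mu_g=0$ forces all coefficients on the right of (6) to vanish, and (N1) gives (S1).

At the head, $\mu=0$ because the head is observed, and $S=0$ by (5) with $F\equiv1$. By (N1), $\delta=0$. ∎

### B. Proof of Theorem 4

**Step 1: the norm of $A$.** Let $F$ be supported on $\mathcal M$, and put $(dF)_c=F_c-F_{c^-}$. Take the $\ell^2$ norm of $|F_{c^-}|\le|F_c|+|(dF)_c|$ over all children of missing nodes. Each missing node has at least two children, so $\sqrt2\|F\|\le\|F\|+\|dF\|$. All admittances lie in one quadrant, so
$$|\bar F^TYF|\ge\|dF\|^2/(\sqrt2\Lambda)\gtrsim\|F\|^2.$$
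Thus $\|Y_{\mathcal{MM}}^{-1}\|\lesssim1$ and $\|A\|\lesssim1$.

**Step 2: reduction to one cluster.** Put $\Phi=A\operatorname{diag}(\delta)(A^\star)^T$. For observed $a$,
$$\delta_a=\Phi_{aa}-\sum_{b\in\mathcal M}A_{ab}A_{ab}^\star\delta_b.$$
The matrix $(|A_{ab}|^2)$ has row and column sums at most $\|A\|^2$, and hence bounded norm. So it suffices to bound $\delta$ on $\mathcal M$.

Let $\mathcal C$ be a connected component of $\mathcal M$, with top node $m$. Write $X_c$ for the set of nodes on the paths from $c$ down to $\mathcal O_c$, so that $X_m=\mathcal C\cup\mathcal O_m$. A *test function* is a harmonic function that vanishes on $\mathcal O\setminus\mathcal O_m$. Its norm is the $\ell^2$ norm of its values on $\mathcal O_m$.

Outside $X_m$, a test function can be nonzero only on components of $\mathcal M$ directly below some $a\in\mathcal O_m$. There it equals $F_a$ times a fixed function. Hence for test functions,
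$$Q(F,G):=\sum_b\delta_bF_bG_b^\star=\sum_{b\in X_m}\tilde\delta_bF_bG_b^\star,$$
where $\tilde\delta=\delta$ on $\mathcal C$ and $\tilde\delta^\star=\tilde\delta$. The matrix of $Q$ is the $\mathcal O_m\times\mathcal O_m$ block of $\Phi$, and different components give disjoint blocks. It therefore suffices to prove $\|\delta_{\mathcal C}\|\lesssim\nu\|Q\|_F$.

**Step 3: flat functions.** Call $F$ *flat at $c$* if its restriction to $\mathcal O_c$ is a multiple of $\bar h_c$. By (10), that restriction is $t_c\nu_c\bar h_c$, of norm $\sqrt{\nu_c}\,|t_c|$. Also by (10), any *data* $(F_{c^-},\partial_cF)$ have a unique flat harmonic extension to $X_c$.

A function flat at a missing node $g$ is flat at each child $c$, with $t_c=t_g\bar\gamma_c\nu_g/\nu_c$. By (9), its data at $c$ are bounded by a constant times its data at $g$.

For $c\in X_m\setminus\{m\}$ and $F,G$ flat at $c$, the part of $Q$ on $X_c$ depends only on the data. We name its coefficients (reusing the letter $S$) by
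$$\sum_{b\in X_c}\tilde\delta_bF_bG_b^\star=S_cF_{c^-}G_{c^-}^\star+M_c(\partial_cF)G_{c^-}^\star+M_c^\star F_{c^-}(\partial_cG)^\star+R_c(\partial_cF)(\partial_cG)^\star.\tag{11}$$

**Step 4: Haar spaces.** For $g\in\mathcal C$, let $\mathcal W_g$ be the space of test functions that are flat at every child of $g$ and vanish at all nodes of $X_m$ not strictly below $g$. The currents to the children of $g$ can be any numbers with sum zero. Bounded currents give norm $\lesssim\sqrt\nu$. Let also $\mathcal W_{m^-}$ be the space of test functions flat at $m$. In it, $\partial_mF$ is arbitrary and the same norm bound holds.

A member of $\mathcal W_g$, $g\in\mathcal C$, has $t_g=0$. So its observed values are supported on $\mathcal O_g$ and orthogonal to $\bar h_g$. Members of the spaces of proper ancestors of $g$ are flat at $g$. Hence the spaces $\mathcal W_g$ are mutually orthogonal. Put
$$\omega_g=\nu\max\{|Q(F,G)|:F\in\mathcal W_g,\ G\text{ a test function},\ \|F\|=\|G\|=1\}$$
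for $g\in\mathcal C$, and $\omega_g=0$ on $\mathcal O_m$. Bessel's inequality gives $\|\omega\|\le\nu\|Q\|_F$.

Fix $g\in\mathcal C\setminus\{m\}$. Any bounded values of $G_g$ and of the currents to the children of $g$ are attained by a test function $G$ of norm $\lesssim\sqrt\nu$ that is flat at these children. To see this, note that the prescribed values determine $\partial_gG$ and $G_{g^-}$. Set $G_{g^-}$ with a member of $\mathcal W_{(g^-)^-}$. Then correct $\partial_gG$ with a member of $\mathcal W_{g^-}$. Finally correct the division of current at $g$ with a member of $\mathcal W_g$. No correction disturbs an earlier one, and all have bounded currents by Step 3.

For such $G$ and any $F\in\mathcal W_g$, (11) gives
$$Q(F,G)=\sum_{c^-=g}(\partial_cF)\big(M_cG_g^\star+R_c(\partial_cG)^\star\big).$$
Take $F$ with currents $1$ and $-1$ to two children and zero to the rest. Let $\mu_g$ be the value of $M_c$ at one fixed child. Then every child $c$ of $g$ satisfies
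$$R_c=O(\omega_g),\qquad M_c=\mu_g+O(\omega_g).\tag{12}$$
Put $\mu_g=0$ for $g\in\mathcal O_m$.

**Step 5: propagation along lines.** Let $g\in X_m\setminus\{m\}$, and put $T_g=\tilde\delta_g+\sum_cS_c$, summed over the children of $g$ in $X_m$. Let $F,G$ be flat at $g$ with bounded data. Sum (11) over these children and use (12) and harmonicity at $g$:
$$\sum_{b\in X_g}\tilde\delta_bF_bG_b^\star=T_gF_gG_g^\star+\mu_g(\partial_gF)G_g^\star+\mu_g^\star F_g(\partial_gG)^\star+O(\omega_g).$$
For $g\in\mathcal O_m$ this identity is trivial. Substitute $F_g=F_{g^-}+z_g\partial_gF$, likewise for $G$, and compare with (11). Up to errors $O(\omega_g)$,
$$S_g=T_g,\qquad M_g=\mu_g+z_gT_g,\qquad R_g=z_g^\star M_g+z_g\mu_g^\star.\tag{13}$$

Call $g\in X_m$ *deep* if it is neither $m$ nor a child of $m$. For deep $g$, (12) at $g^-$ and the last relation in (13) give
$$|\mu_{g^-}|\le|\mu_g|+O(\omega_g+\omega_{g^-}).$$
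The coefficient of $|\mu_g|$ is exactly one, because $|z_g^\star|=|z_g|$. Take $\ell^2$ norms over all deep $g$. Every node of $\mathcal C\setminus\{m\}$ occurs at least twice on the left, so
$$\sqrt2\,\|\mu\|\le\|\mu\|+O(\|\omega\|).$$
Thus $\|\mu\|\lesssim\|\omega\|$. By (12) and (13), the sequences $R$, $M$, $T$ and $S$ have $\ell^2$ norm $\lesssim\|\omega\|$ over the deep nodes. So does $\tilde\delta_g=T_g-\sum_cS_c$.

**Step 6: the top of the cluster.** For each child $c$ of $m$, take the test function $F^c$ that is flat at all children of $m$ and equals $1$ at $c$ and $0$ at the other children. Harmonicity at $m$ gives $F^c_m=1/(z_cY_{mm})$, which has modulus $\asymp1$. Also $\|F^c\|\lesssim\sqrt\nu$. By (11) and Step 5, the deep nodes contribute $O(\|\omega\|)$ to $Q(F^c,F^{c'})$. Therefore
$$\delta_mF_m^c(F_m^{c'})^\star+\tilde\delta_c\mathbf 1_{c=c'}=O(\nu\|Q\|_F).$$
Taking $c\ne c'$ bounds $\delta_m$, and then taking $c=c'$ bounds each $\tilde\delta_c$. There are at most $\Delta$ of these nodes. Together with Step 5, this gives $\|\delta_{\mathcal C}\|\lesssim\nu\|Q\|_F$. ∎
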